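# Step Lengths for Fenchel Cuts on Knapsack Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boyd's algorithm for generating Fenchel cuts for 0/1 knapsack polyhedra rests on his theorem that each step length can be found with finitely many evaluations of a dynamic programming recursion. His proof follows the dynamic program through its parametric changes. We obtain the theorem in a few lines by starting with a step that may be too long and shortening it, as in the Newton–Dinkelbach method. A separate pigeonhole argument shows that, for $n$ variables and in exact arithmetic, $2n\log_2(2n)+4$ evaluations suffice. Both proofs are self-contained.

## 1 Introduction

In 1983 Crowder, Johnson, and Padberg [3] showed how much can be gained by treating each row of a 0/1 program as a knapsack problem and drawing cutting planes from it. Boyd [1] later carried this idea to its limit, optimizing over the intersection of the knapsack polyhedra for most of the test problems he considered. His tool was the Fenchel cut [2], which is found by solving a linear program with one constraint for every feasible knapsack solution.

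Boyd solves this linear program by an ascent method. Since the constraints are too numerous to list, the central question is how far one may move in a given direction. The main theoretical result of [1], its Theorem 6, says that finitely many evaluations of a knapsack recursion answer this question. The proof moves forward along the direction. It needs a preliminary theorem (Theorem 5 of [1]) showing that, under a suitable tie-breaking rule, the whole predecessor table remains optimal on an interval of positive length. A case analysis follows, and termination is deduced from a correspondence with parametric simplex pivots.

Questions of the same form have a long history elsewhere. The Newton–Dinkelbach method of fractional programming, due to Isbell and Marlow [6] and Dinkelbach [5], approaches the answer from the infeasible side. Porumbel [10] has made step length computations the basis of a cutting plane method, and Lamothe et al. [8] use a retreat along a segment to generate Fenchel cuts, working in the space of the original variables. For problems in $n$ binary variables, Radzik [11] proved that the number of Newton–Dinkelbach iterations is bounded by a polynomial in $n$, and Wang, Yang, and Zhang [13] reduced the bound to $O(n^2\log n)$. Dadush, Koh, Natura, and Végh [4] reached $O(n\log n)$ for a modified method, using a look-ahead step, a Bregman divergence potential, and a lemma of Goemans on geometrically decreasing sums (see [12]).

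In this paper we first prove Boyd's theorem with no parametric analysis, tie-breaking rule, or pivoting. The procedure is the Newton–Dinkelbach method, and the argument is the usual one for constraint generation [7]: a constraint that has been imposed cannot be violated again. Neither idea is new. The simplification lies in seeing that they replace all of the parametric machinery. We then bound the number of evaluations by $O(n\log n)$ without any of the three devices used in [4]. To our knowledge this second argument is new, as is the bound for the unmodified method.

## 2 Fenchel Cuts and Step Lengths

Let $a_1,\dots,a_n$ be positive integers, let $b$ be a nonnegative integer, and put

$$F=\{x\in\{0,1\}^n : ax\le b\}.$$

The knapsack polyhedron $P_F$ is the convex hull of $F$. Its extreme points are exactly the members of $F$, since each is a vertex of the unit cube. To separate a point $\hat x$ from $P_F$ one considers the problem

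$$
(G)\qquad
\begin{aligned}
\max\quad & z\\
\text{s.t.}\quad & z\le \lambda(\hat x-x), \qquad x\in F,\\
& \lambda\in\Lambda,
\end{aligned}
$$

where $\Lambda$ is given by a finite, explicit list of linear inequalities. A feasible vector $[\lambda,z]$ with $z>0$ yields the inequality $\lambda x\le\lambda\hat x-z$, which holds on $P_F$ and fails at $\hat x$. Following [1], we call the two families of constraints the $X$ constraints and the $\Lambda$ constraints.

Each iteration of the ascent method must solve the following problem.

**Problem FPARAM:** Given a vector $[\bar\lambda,\bar z]$ feasible for $(G)$ and a direction $[d,1]$, find the largest $\theta\ge0$ for which $[\bar\lambda,\bar z]+\theta[d,1]$ is feasible. Find also a *blocking* constraint, that is, one which is tight at this step and violated by every longer step. If the whole ray is feasible, report $\theta=\infty$.

The formulation in [1] further assumes that $\bar z$ is as large as $\bar\lambda$ allows, and it supplies sets $S_X$ and $S_\Lambda$ of tight constraints that hold along the whole ray. We need neither. A blocking constraint automatically lies outside these sets, as the ascent method requires. The general model in [1] also contains a matrix $D$, which is the identity in Boyd's proof. For any other $D$, multiply the objectives below on the right by $D$.

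For $x\in F$, define the *excess* of its constraint at step $\theta$ by

$$e_x(\theta)=\bar z+\theta-(\bar\lambda+\theta d)\hat x+(\bar\lambda+\theta d)x. \tag{1}$$

The constraint holds exactly when $e_x(\theta)\le0$. Each $e_x$ is an affine function of $\theta$ with $e_x(0)\le0$. Since only the last term of (1) involves $x$, we have the following.

**Observation 1** *A maximizer of $(\bar\lambda+\theta d)x$ on $F$ has the largest excess at $\theta$. A maximizer of $dx$ on $F$ has the excess function of largest slope.*

## 3 Generating Step Lengths for Knapsack Polyhedra

The recursion in Figure 2 of [1] takes an objective $c$ and an auxiliary direction. Whichever of its four branches applies, it sets

$$g(j,r)=\max\{g(j-1,r),\; g(j-1,r-a_j)+c_j\},\qquad g(0,r)=0,$$

where the second term is omitted if $r<a_j$, and it records a predecessor attaining the maximum. The auxiliary direction affects only the choice among ties and some parametric output that we do not use. By an *evaluation* we mean one run of this recursion over $1\le j\le n$ and $0\le r\le b$.

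**Observation 2** *One evaluation with objective $c\in\mathbb R^n$ produces a maximizer of $cx$ on $F$.*

Indeed, separating the cases $x_j=0$ and $x_j=1$ shows by induction that $g(j,r)$ is the best value obtainable from the first $j$ items with capacity $r$. Following the predecessors back from $(n,b)$ gives a point of value $g(n,b)$.

The procedure for FPARAM appears in Figure 1. It keeps an explicit list $L$ of constraints of $(G)$. All of them hold at $\theta=0$, so Step 2 is an ordinary ratio test.

> **Step 1: Initialize.** Use one evaluation to find a maximizer $x^0$ of $dx$ on $F$. Let $L$ consist of the $\Lambda$ constraints and the constraint of $x^0$. If the whole ray satisfies $L$, stop and report $\theta=\infty$.
>
> **Step 2:** Let $\theta$ be the longest step that $L$ allows, and note a member of $L$ that blocks it.
>
> **Step 3:** Use one evaluation to find a maximizer $x$ of $(\bar\lambda+\theta d)x$ on $F$. If $e_x(\theta)\le0$, stop and return $\theta$ with the noted constraint. Otherwise add the constraint of $x$ to $L$ and return to Step 2.

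Figure 1: Procedure for Problem FPARAM

**Theorem 1** (Boyd [1, Theorem 6]) *Finitely many evaluations of the recursion suffice to solve FPARAM for $P_F$.*

**Proof.** A constraint added in Step 3 is violated at a point that satisfies all of $L$, so it is not already in $L$. Since $F$ is finite, the procedure stops.

If it stops in Step 3, the largest excess at $\theta$ is nonpositive, so every $X$ constraint holds. The $\Lambda$ constraints hold because they belong to $L$. Thus the step $\theta$ is feasible, and the noted constraint blocks it.

If it stops in Step 1, then $e_{x^0}$ has nonpositive slope, and hence so does every $e_x$. The whole ray therefore satisfies the $X$ constraints as well as the $\Lambda$ constraints. $\square$

This completes the proof of Boyd's theorem. Zero step lengths, ties, and unbounded domains $\Lambda$ are all covered. The procedure can be viewed as the generalized programming method of Section 6 of [1], confined to a single ray.

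## 4 Counting the Evaluations

Finiteness alone would not distinguish Figure 1 from an enumeration of $F$. The following strengthening does. Its proof shows that the differences of successive maximizers have distinct subset sums, and then applies the classical pigeonhole bound for such families (see, for example, [9]).

**Theorem 2** *In exact arithmetic, and however ties are broken, the procedure of Figure 1 makes at most $2n\log_2(2n)+4$ evaluations.*

**Proof.** Let $x^1,\dots,x^k$ be the points whose constraints are added in Step 3, let $\theta_1,\dots,\theta_k$ be the steps at which they are found, and write $e_i$ for the excess of $x^i$. There are at most $k+2$ evaluations, and we may assume $k\ge2$. By construction,

$$e_i(\theta_i)=\max_{x\in F}e_x(\theta_i)>0\quad(i\le k),\qquad e_i(\theta_{i+1})\le0\quad(i<k). \tag{2}$$

Each $e_i$ is increasing because $e_i(0)\le0$ and $\theta_i\ge0$. Hence (2) gives $\theta_1>\dots>\theta_k$.

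Fix $i<k$ and put $t=\theta_{i+1}$. Then

$$e_i(t)\le0<e_k(t)\le e_{k-1}(t)\le\dots\le e_{i+1}(t), \tag{3}$$

where the chain ends at $e_k(t)$ if $i=k-1$. The first inequality is in (2), and the second holds because $t\ge\theta_k$. For the others, let $i<m<k$. By (2), the affine function $e_m-e_{m+1}$ is negative at $\theta_{m+1}$ and nonnegative at $\theta_m$, so it is nonnegative at $t\ge\theta_m$.

Put $y^m=x^m-x^{m+1}$ for $1\le m<k$, and let $c=\bar\lambda+td$ be the coefficient vector of $x$ in $e_x(t)$. Then $cy^m=e_m(t)-e_{m+1}(t)$, and (3) gives

$$\sum_{i<m<k}|cy^m|=e_{i+1}(t)-e_k(t)<e_{i+1}(t)-e_i(t)=|cy^i|. \tag{4}$$

It follows that the $2^{k-1}$ sums $\sum_{m\in S}y^m$, with $S\subseteq\{1,\dots,k-1\}$, are all different. For if $i$ is the least index at which two subsets differ, then by (4) the corresponding $c$ takes different values on their sums.

The entries of the $y^m$ lie in $\{-1,0,1\}$. If a coordinate equals $1$ in $p$ of these vectors and $-1$ in $q$ of them, then in every subset sum it is an integer between $-q$ and $p$. This leaves $p+q+1\le k$ possibilities for each coordinate, so

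$$2^{k-1}\le k^n.$$

Taking logarithms and using $\log_2u\le u$ with $u=k/(2n)$, we obtain $k-1\le n\log_2(2n)+k/2$. Thus $k\le2n\log_2(2n)+2$. $\square$

The knapsack inequality played no part in this count, and the same bound therefore holds in fractional programming.

**Corollary 1** *Let $F\subseteq\{0,1\}^n$ be nonempty, and let $\alpha,\beta\in\mathbb R^n$ with $\beta x>0$ on $F$. Started from the ratio of any point of $F$, the Newton–Dinkelbach method minimizes $\alpha x/\beta x$ on $F$ with at most $2n\log_2(2n)+3$ exact linear optimizations over $F$.*

**Proof.** Put $e_x(\theta)=(\theta\beta-\alpha)x$. At $\theta_i$ the method finds a maximizer $x^i$ of $e_x(\theta_i)$. If the maximum is nonpositive it stops, since $\theta_i$ is an attained ratio and no smaller one exists. Otherwise it sets $\theta_{i+1}=\alpha x^i/\beta x^i$. Every $e_x$ is affine and increasing in $\theta$, and any $k$ successive iterations that do not stop satisfy (2). The argument above, with $c=t\beta-\alpha$, gives $k\le2n\log_2(2n)+2$. One more optimization ends the method. $\square$

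## 5 Conclusions

Boyd's step length theorem requires nothing of the knapsack recursion beyond an optimal solution. The same procedure works for any set of 0/1 vectors over which linear functions can be optimized exactly, and it uses $O(n\log n)$ optimizations. For such sets an ordinary optimization oracle is therefore enough to supply the step lengths of the ascent method.

Several questions are not settled here. Theorem 2 concerns a single step length, so it does not bound the number of ascent steps, and each evaluation remains pseudopolynomial. We have made no computational comparison with the forward procedure of [1]. Finally, we do not know whether the factor $\log n$ is necessary for knapsack polyhedra.
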